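# False point sources and ordered smoothing parameters in Bayesian smoothing of photon-limited images

Claude

*Autonomous unpublished manuscript*

**Summary.** The multiscale smoother of White and Ghosal ties neighbouring intensities through a Chinese restaurant process and fits one smoothing parameter per scale by marginal likelihood. We ask whether it can display a point source that does not exist, and what is gained by ordering its parameters across scales. We consider continuous positive images on a grid of $4^L$ pixels, without cycle spinning, as the exposure grows. If the scales are fitted separately, there is a threshold at $L/4$ expected photons in the brightest pixel. Below it by any constant factor, and with probability bounded away from 0, the reconstruction puts nearly all the flux of some small block into one quadrant, however smooth the image is. Above it by any constant factor, Dini–Lipschitz images are recovered consistently in the supremum norm. If the parameters are fitted jointly under the order constraint, the threshold disappears: the minimax supremum norm rate for Hölder classes of order at most 1 is attained adaptively, however fine the pixels are. For every concave modulus of continuity $\omega$ we find the exact worst case rate of the constrained method on fine grids. It is consistent throughout the class if and only if $\omega(u)\log(1/u)\to0$.

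*Keywords*: Chinese restaurant process; Dini–Lipschitz condition; Empirical Bayes; Multiscale models; Poisson noise; Supremum norm

## 1. Introduction

In X-ray astronomy a smoothed image is often inspected for small bright features. A single false feature adds almost nothing to an integrated error, but it may be taken for a source. The supremum norm, which responds to one such feature, is therefore a natural loss for these images.

Bayesian multiscale methods for photon counts split the flux recursively and put a prior on each split (Kolaczyk, 1999; Nowak and Kolaczyk, 2000). White and Ghosal (2011) divided each block into four and used a Chinese restaurant process (CRP) to create ties between the four parts. They fitted the CRP parameter at each scale by marginal likelihood and, as a precaution against overfitting, required the fitted values to decrease towards the finer scales. Their consistency theorem keeps the pixels and the smoothing parameters fixed while the counts grow. It therefore covers neither the photon-limited regime nor the effect of this precaution.

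We show that the precaution decides whether the method invents sources. Without it, false sources appear in every continuous positive image, with non-vanishing probability, once the brightest pixel expects fewer than about $L/4$ photons. With it, Hölder images are estimated at the optimal rate at every resolution. The protection has an exact limit, given by the Dini–Lipschitz condition familiar from the uniform convergence of Fourier series.

Several lines of earlier work are close to ours. Johnstone and Silverman (2005a) analysed levelwise marginal likelihood for Gaussian wavelet coefficients under $q$th power losses with $q\le2$. Monotone empirical Bayes weights appear in Johnstone and Silverman (2005b) and Ma *et al.* (2014). Adaptive supremum norm rates for spike-and-slab priors with prescribed weights were obtained by Hoffmann *et al.* (2015), Castillo and Mismer (2021) and Naulet (2022).

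The nearest of these results is that of Castillo and Mismer, for Pólya trees in univariate density estimation. They stopped the tree while its cells still expect at least of order $\log^2 n$ observations, and their exact rate needs a constant that is calibrated to bounds on the density. In our Poisson setting the weights come from the data and nothing is calibrated. We find the precise depth at which stopping becomes necessary for separately fitted weights, and we show that ordered weights need no stopping at all.

The mechanism behind the false sources is related to the results of Battey *et al.* (2024). For a fixed two-component mixture whose density ratio is attracted to a stable law of index $\alpha\in(1,2]$, they showed that the fitted weight is positive with limiting null probability $1-1/\alpha$. Here the index changes with the scale, much as for the sums of random exponentials of Ben Arous *et al.* (2005). The counts are discrete and not identically distributed, so we argue directly rather than through a stable limit.

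The method is described in Section 2. The two theorems are stated and proved in Section 3, and Section 4 contains conclusions. Supporting lemmas are proved in Appendix A.

## 2. Model and methodology

### 2.1. Multiscale statistical model

Photons form a Poisson process on $[0,1]^2$ with intensity $nf$, where $n$ is the exposure and $f$ is the image. The blocks of scale $l$ are the $4^l$ dyadic squares of side $2^{-l}$, and the pixels are the blocks of scale $L\ge1$. Let $f_l$ be obtained by averaging $f$ over the blocks of scale $l$. The target is $f_L$.

A block $Q$ has four children, of which children 1 and 2 form its left half. Their counts $X_Q=(X_{Q,1},\dots,X_{Q,4})$ are independent Poisson variables with means $\mu_Qp_{Q,i}$. Here $\mu_Q=n\int_Qf$, and the probability vector $p_Q$ is the true split. We write $|x|=\sum_ix_i$ for a vector of counts.

### 2.2. Prior distributions

The splits are independent under the prior of White and Ghosal (2011). The children are first grouped by a CRP with parameter $M$, modified to exclude the three configurations with diagonal ties. The group totals are Dirichlet distributed, with the group sizes as parameters, and each total is shared equally within its group. Adding their configuration probabilities gives

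$$
P(s\text{ groups}\mid M)=\frac{c_sM^{s-1}}{(M+1)(M+2)(M+3)},\qquad (c_1,\dots,c_4)=(6,11,6,1). \tag{1}
$$

The law $\pi_s$ of the split $\rho$, given that there are $s$ groups, does not involve $M$. The law $\pi_1$ is concentrated at the even split $(\frac14,\frac14,\frac14,\frac14)$, which is also the mean of every $\pi_s$. The law $\pi_4$ is uniform on the simplex. For $s\ge2$:

(i) $\pi_s$ is a finite mixture of laws with densities on simplices of dimension $s-1$, and $\rho_1$ has a bounded density;

(ii) all co-ordinates of $\rho$ are positive almost surely, and the support of $\pi_s$ contains the four vertices.

Also, the configuration $\{(12)(34)\}$ has positive weight in $\pi_2$. Under it, $\rho=(1+z,1+z,1-z,1-z)/4$, where $z$ has density $\frac34(1-z^2)$.

White and Ghosal either used a common $M$ within a scale or drew $M$ for each block from a gamma law of shape 1 or 2. We cover both versions by writing $M=tG$ with $t\in[0,\infty]$. The variable $G$ is either the constant 1 or a gamma variable with mean 1 and shape 1 or 2. Let $w_s(t)$ be the expectation of expression (1), extended by continuity to $t=\infty$.

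Since $1-11M/6\le\prod_{j=1}^3(1+M/j)^{-1}\le(1+M)^{-1}$ and $E(G^s)\le4E(G^{s-1})$ for $s\le4$,

$$
(1-8t)\gamma_st^{s-1}\le w_s(t)\le\gamma_st^{s-1},\qquad 1-w_1(t)\asymp\min(t,1), \tag{2}
$$

where $\gamma_s=c_sE(G^{s-1})/6$. In particular $\gamma_1=1$, $\gamma_2=11/6$ and $\gamma_4\ge1/6$.

Both $w_4(t)$ and $w_2(t)/w_1(t)$ increase with $t$. For the ratio in the gamma case, note that it is $11/6$ times the mean of $M$ under the gamma density tilted by $\{(M+1)(M+2)(M+3)\}^{-1}$. This family has monotone likelihood ratio in $t$.

### 2.3. Posterior distributions

Relative to the even split, the likelihood, the Bayes factors and the marginal likelihood of one block are

$$
\Lambda_\rho(x)=\prod_{i=1}^4(4\rho_i)^{x_i},\qquad B_s(x)=\int\Lambda_\rho(x)\,\pi_s(\mathrm d\rho),\qquad Z_t(x)=\sum_{s=1}^4w_s(t)B_s(x).
$$

The splits remain independent under the posterior, which gives $s$ groups the probability $w_sB_s/Z_t$. Let $\hat\rho_Q$ be the posterior mean of the split of $Q$ at the fitted parameters. With $X_0$ the total count, the reconstruction at a pixel is

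$$
\hat f=\frac{X_0}{n}\prod_{l=0}^{L-1}4\hat\rho_{Q_l,i_l},
$$

where $Q_l$ is the ancestor of the pixel at scale $l$ and child $i_l$ of $Q_l$ contains the pixel. A posterior draw of the image is obtained by using a draw of $\rho$ in place of $\hat\rho$. As in theorem 1 of White and Ghosal (2011), the origin of the grid is fixed.

### 2.4. Selection of smoothing parameters

Let $\ell_l(t)=\sum_Q\log Z_t(X_Q)$, the sum being over the blocks of scale $l$. We compare two rules.

(a) The *free rule* maximizes each $\ell_l(t_l)$ separately.

(b) The *ordered rule* maximizes $\sum_{l<L}\ell_l(t_l)$ subject to $t_0\ge t_1\ge\dots\ge t_{L-1}$.

At each scale the law of $G$ may be prescribed or included in the maximization. Our results hold for any choice $(\hat t_l)$ of maximizer.

Define the scores $S_{l,s}=\sum_Q\{B_s(X_Q)-1\}$ for $s=2,3,4$, and let $S_l=\max_sS_{l,s}$. From $\log Z\le Z-1$,

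$$
\ell_l(t)\le\{1-w_1(t)\}S_l,\qquad \ell_l(0)=0. \tag{3}
$$

## 3. Asymptotic behaviour

A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0<\omega(1)$. For $R\ge2$, let $\mathcal F(\omega,R)$ be the class of images with $R^{-1}\le f\le R$ and $|f(y)-f(y')|\le\omega(\|y-y'\|_\infty)$. The *Dini–Lipschitz condition* is

$$
\omega(u)\log(1/u)\to0\qquad\text{as }u\to0. \tag{4}
$$

Constants $c$ and $C$ may change from line to line. They do not depend on $n$ or $L$. In statements about $\mathcal F(\omega,R)$ they depend on $f$ only through $\omega$ and $R$.

Put $h_n=(\log n/n)^{1/2}$ and $d_l=2^lh_n$. A block of scale $l$ expects of order $n4^{-l}=d_l^{-2}\log n$ photons, so $d_l$ is the size of the largest chance fluctuation of the empirical splits at that scale when $d_l\le1$.

Let $\delta_n$ be the solution in $(0,\frac19]$ of

$$
\omega(h_n/\delta)\log n=\delta\log(1/\delta). \tag{5}
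$$

The left-hand side is non-increasing in $\delta$ and the right-hand side is increasing. If there is no solution we put $\delta_n=\frac19$, and then the left-hand side is the larger at $\delta_n$. Because $\log(1/h_n)\sim\frac12\log n$, we have $\delta_n\to0$ if and only if condition (4) holds. The bound $\omega(u)\ge\omega(1)\min(u,1)$ gives $\delta_n\ge ch_n^{1/2}$ for large $n$.

We shall also use the elementary inequality

$$
a\log(1/a)\le\frac{1+\log(b/a)}{b/a}\;b\log(1/b),\qquad 0<a\le b\le\tfrac13. \tag{6}
$$

### 3.1. Ordered smoothing parameters

**Theorem 1.** Let $\omega$ be a modulus and $R\ge2$, and use the ordered rule.

(a) Suppose that condition (4) holds. There is a constant $C$ such that the following hold with probability tending to 1, uniformly in $f\in\mathcal F(\omega,R)$ and $L\ge1$. First, $\hat t_l=0$ at every scale with $d_l\ge C\delta_n$. Second, $\|\hat f-f_L\|_\infty\le C\delta_n$. Third, a posterior draw lies within $C\delta_n$ of $f_L$ with posterior probability at least $1-1/n$.

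(b) Whether or not condition (4) holds, there is a $c>0$ such that, for all large $n$ and all $L$ with $4^L\ge n/\log n$,

$$
\sup_{f\in\mathcal F(\omega,R)}P(\|\hat f-f_L\|_\infty\ge c\delta_n)\ge\tfrac12 .
$$

(c) If condition (4) fails, there are a single image $f\in\mathcal F(\omega,R)$ and a $c>0$ such that $\limsup_nP(\|\hat f-f_L\|_\infty\ge c)=1$ for every sequence $L=L_n$ with $4^L\ge n/\log n$.

For $\omega(u)=Cu^\beta$ with $0<\beta\le1$, we have $\delta_n\asymp(\log n/n)^{\beta/(2\beta+2)}$. This is the minimax rate, and the method attains it without knowledge of $\omega$ or $R$.

For $\omega(u)\asymp\log^{-\beta}(1/u)$ with $\beta>1$, we have $\delta_n\asymp(\log n)^{1-\beta}/\log\log n$. A histogram with cells of side about $n^{-1/4}$ achieves $(\log n)^{-\beta}$ on this class. The ordered rule thus loses a factor $\log n/\log\log n$, and at $\beta=1$ it loses consistency.

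*Proof.* To prove assertion (a), let $D$ be the constant of lemma 4 and let $J$ be the first scale with $d_J\ge D\delta_n$. For large $n$ we have $d_J<2D\delta_n\to0$.

We first show that $\hat t_l=0$ for $J\le l<L$. Fix $d\in(0,\frac13)$ and let $l^*$ be the last scale with $d_{l^*}\le d$. Then $l^*\ge J$ for large $n$, and $4^{l^*}\ge d^2n/(4\log n)$. By parts (a) and (c) of lemma 4, with probability at least $1-Cd^{1/2}-o(1)$,

$$
S_l\le-4^l/2\quad(J\le l\le l^*),\qquad \sum_{l>l^*}S_l^+\le\eta_n4^{l^*},
$$

for some sequence $\eta_n\to0$.

Put $\bar w_l=1-w_1(\hat t_l)$. The ordering and expression (2) give $\bar w_l\le C\bar w_{l^*}$ for $l^*<l<L$. Hence, by inequality (3), the gain from all scales beyond $l^*$ is at most half of the loss at scale $l^*$, and

$$
\sum_{l=J}^{L-1}\ell_l(\hat t_l)\le-\frac14\sum_{l=J}^{\min(l^*,L-1)}4^l\bar w_l .
$$

The right-hand side is negative if $\hat t_J>0$. Setting $t_l=0$ for $l\ge J$ respects the ordering and makes the left-hand side 0. Thus $\hat t_J=0$, and so are all later parameters. As $d$ is arbitrary, the probability of this event tends to 1.

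Next consider a block $Q$ of scale $l<\min(J,L)$, and apply lemma 3 with $\tau=n^{-2}$. If $\hat t_l>\tau/4$, then $w_4(\hat t_l)\ge cn^{-6}$. If $\hat t_l\le\tau/4$, then $w_1(\hat t_l)\ge\frac12$, and the lemma forces $B_4(X_Q)<6n^6$ because $40\cdot4^l\tau<1$. In either case,

$$
Z_{\hat t_l}(X_Q)\ge cn^{-6}B_4(X_Q).
$$

On the event $\mathcal E_n$ of Appendix A.2 we have $|X_Q|\asymp d_l^{-2}\log n$, and $X_Q/|X_Q|$ is within $Cd_l$ of $p_Q$. By lemma 1, for a large enough $C$, the posterior probability that $\|\rho_Q-p_Q\|_1>Cd_l$ is at most $n^{-2}$. It follows that $\|\hat\rho_Q-p_Q\|_1\le Cd_l$. There are fewer than $n$ such blocks, so the same bound holds simultaneously for the splits of a posterior draw, outside a set of posterior probability $1/n$.

Now $p_{Q,i}\ge1/(4R^2)$, $\sum_{l<J}d_l\le C\delta_n$ and $X_0/(n\int f)=1+O(h_n)$ on $\mathcal E_n$. Multiplying along the tree shows that $\hat f$ and the posterior draw equal $f_{\min(J,L)}\{1+O(\delta_n)\}$ uniformly. Finally, $\|f_J-f_L\|_\infty\le\omega(h_n/\delta_n)\le\delta_n$ when $L>J$. This proves assertion (a).

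To prove assertion (b), let $A$, $\theta$ and $d_*$ be the constants of lemma 5. Suppose first that $\delta_n\ge n^{-\theta/2}$. Choose $l$ with $c_0\delta_n/2<d_l\le c_0\delta_n$, where $c_0$ is a small constant, and put $\varepsilon=Ad_l\log(1/d_l)/\log n$. Then $l<L$ and $n^{-\theta}\le d_l\le d_*$ for large $n$. By expressions (5) and (6), a small enough $c_0$ gives $\omega(2^{-l})\ge8\pi^2\varepsilon$. Concavity then yields

$$
\omega(u)\ge8\pi^2\varepsilon\min(1,2^lu)\qquad(u\ge0). \tag{7}
$$

The image $f(y)=1+\pi\varepsilon\sin(2^{l+1}\pi y_1)$ has modulus at most $2\pi^2\varepsilon\min(1,2^lu)$, so it belongs to $\mathcal F(\omega,R)$. It satisfies the conditions of lemma 5 with $v_Q=2\varepsilon$. Its error is therefore at least $c_0\delta_n/40$ with probability tending to 1.

Suppose instead that $\delta_n<n^{-\theta/2}$. Then the usual minimax argument applies. Put $h=h_n/\delta_n$, so that $\omega(h)\ge\theta\delta_n/2$ and $h\le Ch_n^{1/2}$. Take at least $n^{1/3}$ disjoint squares of side $h$. For each square, form an image by adding to the constant 1 a pyramid of height $c_0\delta_n$ on that square.

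For small $c_0$ these images lie in $\mathcal F(\omega,R)$. The pixel side is at most $h_n=o(h)$, so their pixel averages are $c_0\delta_n/2$ apart. Each has Kullback–Leibler divergence at most $nh^2c_0^2\delta_n^2=c_0^2\log n$ from the constant image. By Fano's inequality (Tsybakov, 2009), any estimator errs by at least $c_0\delta_n/4$, with probability at least $\frac12$, at one of them. This proves assertion (b).

It remains to prove assertion (c). Take $n_k\to\infty$ with $\inf_k\delta_{n_k}>0$, and choose $l_k$ and $\varepsilon_k$ as in the first case above. Then $\varepsilon_k\asymp1/l_k$. After passing to a subsequence we may assume that

$$
\pi\sum_k\varepsilon_k\le\tfrac1{10},\qquad \varepsilon_{k+1}\le\varepsilon_k/2,\qquad 2^{l_k}\varepsilon_k\ge2k\sum_{j<k}2^{l_j}\varepsilon_j .
$$

Let $f(y)=1+\pi\sum_k\varepsilon_k\sin(2^{l_k+1}\pi y_1)$. Summing two geometric series bounds its modulus by $8\pi^2\max_k\varepsilon_k\min(1,2^{l_k}u)$. By inequality (7), $f\in\mathcal F(\omega,R)$.

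Consider a block of scale $l_k$. The waves with $j>k$ integrate to 0 over each of its children, and those with $j<k$ vary by $o(\varepsilon_k)$ across it. Hence $\varepsilon_k\le v_Q\le3\varepsilon_k$ for large $k$, and lemma 5 applies along $n_k$. As $d_{l_k}$ is bounded away from 0, assertion (c) follows. $\square$

### 3.2. Free smoothing parameters

Let $b_n=n\|f\|_\infty4^{-L}$. When $L\to\infty$, this is asymptotically the expected count in the brightest pixel.

**Theorem 2.** Let $f$ be continuous and positive, let $L=L_n$, and use the free rule.

(a) Suppose that $\liminf b_n/L>\frac14$ and that $f\in\mathcal F(\omega,R)$, where $\omega$ satisfies condition (4). Then the three conclusions of theorem 1, part (a), hold with probability tending to 1.

(b) Suppose that $\limsup b_n/L<\frac14$. There are scales $l_n<L$, with $l_n\sim\log_4n$, such that for every $\sigma\in(0,1)$

$$
\liminf_{n\to\infty}P\big(\hat\rho_{Q,j}\ge1-\sigma\text{ for some block }Q\text{ of scale }l_n\text{ and some }j\big)>0 .
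$$

Consequently $\liminf_nP(\|\hat f/f_L-1\|_\infty\ge1-\sigma)>0$ for every $\sigma\in(0,1)$.

All the true splits at scale $l_n$ tend to the even split, so the feature in part (b) is entirely false.

The threshold has a simple explanation. Under an even split each Bayes factor has mean 1, but part of that mean comes from blocks whose roughly $\mu$ photons all fall in one child. These have probability about $4^{-\mu}$, so the $4^l$ blocks of scale $l$ contain them only when $\mu<l$. While they are absent the score is negative and the scale is switched off. Once they are present, the fit can be decided by one extreme block.

*Proof.* Write $m_l=n\|f\|_\infty4^{-l}$, so that $m_{L-1}=4b_n$.

To prove assertion (a), choose $\eta>0$ such that $m_l\ge(1+2\eta)l$ for all $l<L$ and all large $n$. Fix $d\in(0,\frac13)$. Part (a) of lemma 4 gives $S_l<0$ at all scales $l\ge J$ with $d_l\le d$, with probability at least $1-Cd^{1/2}-o(1)$.

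Scales $l<L$ with $d_l>d$ satisfy $l\ge\{1-o(1)\}\log_4n$. Hence $d_l^2=\|f\|_\infty\log n/m_l$ is bounded, and the number of these scales is bounded. At each of them, by continuity, a fixed positive fraction of the blocks have $\mu_Q\ge(1+\eta)l$. Since $F_s\{\log4/(1+\eta)\}<1$, part (b) of lemma 4 gives $S_l<0$ with probability tending to 1.

By inequality (3), and because $d$ is arbitrary, $\hat t_l=0$ for all $J\le l<L$ with probability tending to 1. The rest of the proof of theorem 1, part (a), did not use the ordering, and so it applies here.

We prove assertion (b) in five steps. It suffices to consider small $\sigma$.

*Step 1: choice of scale.* The hypothesis implies that $L\to\infty$. Choose $\eta\in(0,\frac1{10})$ such that $m_{L-1}\le(1-\eta)(L-1)$ for large $n$. Let $l=l_n$ be the first scale with $m_l\le(1-\eta)l$, and write $m=m_l$ and $K=4^l$. Then $l<L$, $l\sim\log_4n$ and eventually $l/5\le m\le(1-\eta)l$.

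The function $g(\alpha)=1-4^{\alpha-1}+\alpha4^{\alpha-1}\log4$ is increasing on $[1,2]$, with

$$
g(1)=\log4,\qquad g(2)=8\log4-3>5\log4 .
$$

Thus the solution $\alpha$ of $mg(\alpha)=\log K$ stays in a compact subset of $(1,2)$. With $\kappa=4^{\alpha-1}m$, this equation reads

$$
Ke^{\kappa-m}=4^{\alpha\kappa}. \tag{8}
$$

From now on $Q$ ranges over the blocks of scale $l$. We have $\mu_Q\le m$ and, by uniform continuity, $4p_{Q,i}=1+o(1)$ uniformly. Put $B_Q=B_2(X_Q)$ and $\varphi(u)=\min(u,u^2)$, and note that $\varphi(u)\le u^\alpha$. Define $a$ by

$$
\sum_QE\,\varphi(B_Q/a)=1. \tag{9}
$$

*Step 2: the size of $a$.* By Jensen's inequality and equation (12), for any set $\mathcal A$ of count vectors,

$$
E(B_Q^\alpha;X_Q\in\mathcal A)\le e^{o(m)}\sup_\rho\Big[\exp\Big\{\frac{\mu_Q}{m}\Big(\kappa\sum_i\rho_i^\alpha-m\Big)\Big\}P(Y\in\mathcal A)\Big], \tag{10}
$$

where the $Y_i$ are independent Poisson variables with means $(\mu_Q/m)\kappa\rho_i^\alpha+o(m)$. The exponent is at most $\kappa-m$. Equations (8) and (9) therefore give $a\le4^\kappa e^{o(m)}$.

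Conversely, let $x=(\lceil\kappa\rceil,0,0,0)$, for which $B_2(x)=4^\kappa e^{o(m)}$ by lemma 2. For fixed small $\zeta>0$, a positive fraction of the blocks have $\mu_Q\ge(1-\zeta)m$. For these, Stirling's formula and equation (8) give $P(X_Q=x)\ge K^{-1}e^{-C\zeta m-o(m)}$. As $\zeta$ is arbitrary, equation (9) forces $B_2(x)/a\le e^{o(m)}$. Hence

$$
a=4^\kappa e^{o(m)},\qquad a\ge K^{1/\alpha}\quad\text{for large }n, \tag{11}
$$

where the second statement uses equation (8) and $\kappa-m\ge cm$.

*Step 3: localization.* Call $(Q,x)$ *peaked at $j$* if

$$
\mu_Q\ge(1-\zeta)m,\qquad|x_j-\kappa|\le\zeta m,\qquad\sum_{i\ne j}x_i\le\zeta m .
$$

Take $\zeta'$ much smaller than $\zeta$. If $\mu_Q<(1-\zeta')m$ or $\max_i\rho_i<1-\zeta'$, the exponent in inequality (10) is at most $\kappa-m-cm$, because $\sum_i\rho_i^\alpha\le(\max_i\rho_i)^{\alpha-1}$. Otherwise Poisson tail bounds show that $(Q,Y)$ is peaked except with probability $e^{-cm}$.

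By expressions (8), (10) and (11), the pairs that are not peaked contribute at most $e^{-cm+o(m)}$ to the sum (9). Peaked pairs therefore contribute at least $\frac12$ for large $n$.

*Step 4: very large Bayes factors have non-vanishing probability.* Choose $\zeta<\sigma$ small enough for lemma 2, with tolerance $\sigma/20$, to apply whenever $x_j\ge m/2$ and $\sum_{i\ne j}x_i\le\zeta m$. Through each peaked pair draw the *segment* on which $x_j$ varies over $|x_j-\kappa|\le\sigma m$ and the other counts are fixed. For a given $Q$, distinct segments are disjoint.

On a segment, $|\log B_2(x)-x_j\log4|\le\sigma m/4$. By expression (11), $B_2/a$ tends to 0 at the lower end and to $\infty$ at the upper end. Increasing $x_j$ by 1 has two effects:

- it multiplies $B_2$ by $4E_2(\rho_j\mid x)\in[4(1-\sigma),4]$, in the notation of lemma 2;
- it multiplies $P(X_Q=x)$ by $\mu_Qp_{Q,j}/(x_j+1)=4^{-\alpha}\{1+O(\sigma)\}$.

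Now $4^{1-\alpha}<1<4^{2-\alpha}$, with margins that are bounded away from 0. For small $\sigma$, the terms $P(X_Q=x)\varphi\{B_2(x)/a\}$ therefore increase geometrically until $B_2$ reaches $a$, and then decrease geometrically. Their sum over the segment is at most $CP(X_Q=x^\circ)$, where $x^\circ$ is the first point with $B_2\ge a$.

Fix $H>10$. A bounded number of further steps leads to a point $x^*$ of the segment with $B_2(x^*)\ge Ha$ and $P(X_Q=x^*)\ge c(H)P(X_Q=x^\circ)$. Let $\mathcal T_Q$ collect these points. By step 3, for some $c(H)>0$,

$$
\sum_QP(X_Q\in\mathcal T_Q)\ge c(H).
$$

*Step 5: one such block decides the fit.* Let $\sum'$ denote summation over the blocks $Q'\ne Q$. Let $\mathcal G_Q$ be the event that

$$
\sum\nolimits'\varphi(B_{Q'}/a)\le10,\qquad\sum\nolimits'(B_{Q'}-1)\ge-30a,\qquad\sum\nolimits'\{1+B_3(X_{Q'})+B_4(X_{Q'})\}\le a^2 .
$$

The first inequality fails with probability at most $\frac1{10}$, by equation (9). Splitting each $B_{Q'}$ at $a$ gives $E|\sum'(B_{Q'}-EB_{Q'})|\le3a$. Since $EB_{Q'}\ge1$ by expression (13), the second inequality also fails with probability at most $\frac1{10}$. The third sum has mean at most $Ke^{o(m)}$ by expression (13), and this is $o(a^2)$ by expression (11). Thus $P(\mathcal G_Q)\ge\frac12$ for large $n$.

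The event $\mathcal G_Q$ is independent of $X_Q$. On it, $\max_{Q'\ne Q}B_{Q'}\le10a$ and $\sum'B_{Q'}^2\le100a^2$. The events $\{X_Q\in\mathcal T_Q\}\cap\mathcal G_Q$ are therefore disjoint, and their union has probability at least $c(H)/2$. Suppose that one of them occurs.

For $t\le1/a$, expression (2) and the bounds $u-u^2\le\log(1+u)\le u$, which hold for $u\ge-\frac12$, give

$$
|\log Z_t-w_2(t)(B_2-1)|\le Ct^2(1+B_2^2+B_3+B_4).
$$

For $t\le1/(2a)$ we have $0\le w_2(1/a)-w_2(t)\le2/a$. Hence, on $\mathcal G_Q$, there is an absolute constant $C_0$ such that

$$
\sum\nolimits'\{\log Z_{1/a}(X_{Q'})-\log Z_t(X_{Q'})\}\ge-C_0\qquad\text{for all }t\le1/(2a).
$$

Take $H>\max(2,e^{C_0})/\sigma$, and suppose that the posterior probability $w_1(\hat t_l)/Z_{\hat t_l}(X_Q)$ of an even split of $Q$ exceeds $\sigma$. Then $Z_{\hat t_l}(X_Q)<1/\sigma$ and $Ha\,w_2(\hat t_l)/w_1(\hat t_l)<1/\sigma$. The ratio $w_2/w_1$ is increasing and is at least $1/(2a)$ at $t=1/(2a)$, so $\hat t_l<1/(2a)$. But $Z_{1/a}(X_Q)\ge w_2(1/a)Ha\ge H$, and so

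$$
\ell_l(1/a)-\ell_l(\hat t_l)\ge\log(H\sigma)-C_0>0 .
$$

This contradicts the maximality of $\hat t_l$. The even split therefore has posterior probability at most $\sigma$, and lemma 2 gives $\hat\rho_{Q,j}\ge(1-\sigma)^2$. As $\sigma$ is arbitrarily small, the first claim follows.

If $\hat\rho_{Q,j}\ge1-\sigma$, the averages of $\hat f$ over two of the children of $Q$ have ratio at least $3(1-\sigma)/\sigma$. The true ratio tends to 1. If $\Delta=\|\hat f/f_L-1\|_\infty<1$, it follows for small $\sigma$ and large $n$ that $(1+\Delta)/(1-\Delta)\ge2/\sigma$. Hence $\Delta\ge1-\sigma$, which completes the proof. $\square$

## 4. Conclusions

For a $1024\times1024$ detector, the threshold of theorem 2 is 2.5 expected photons in the brightest pixel. The Saturn simulation of White and Ghosal (2011) has $L=8$ and at most 0.31 expected photons per pixel, against a threshold of 2. These comparisons are only indicative, since our results are asymptotic and we have run no simulations. They do show that the threshold falls within the range of counts for which the method was designed.

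The order constraint removes the threshold by linking the scales. To open a photon-poor scale, the fit must also open a coarser scale at which the evidence against structure is of order $n/\log n$. Under condition (4), all the finer scales together cannot supply that much evidence.

It matters that the constraint is imposed by joint maximization. Suppose that the scales were fitted from coarse to fine, each capped by the previous value, and that the four quadrants of the image had equal flux. The Bayes factors at scale 0 would tend to 0 in probability, by the argument for lemma 4, part (a). Then $\hat t_0=0$ with probability tending to 1, and the whole reconstruction would be flat.

Our theorems do not cover cycle spinning, images with jumps or zeros, or the critical case $b_n/L\to\frac14$. The upper bounds hold in probability, and no bound on the expected loss is claimed.

## Appendix A: Bayes factors and scores

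### A.1. A single parent–child group

Let $X$ have independent Poisson co-ordinates with means $\mu p_i$. For $\alpha>0$, direct calculation gives

$$
E\{\Lambda_\rho(X)^\alpha;X\in\mathcal A\}=\exp\Big(\sum_i\lambda_i-\mu\Big)P(Y\in\mathcal A),\qquad\lambda_i=\mu p_i(4\rho_i)^\alpha, \tag{12}
$$

where the $Y_i$ are independent Poisson variables with means $\lambda_i$.

For $\alpha=1$ the exponent is $\mu\sum_i\rho_i(4p_i-1)$. It has mean 0 under $\pi_s$ and is bounded in absolute value by $\mu\varepsilon$, where $\varepsilon=\max_i|4p_i-1|$. By Jensen's inequality and Hoeffding's lemma,

$$
1\le EB_s(X)\le\min\{e^{\mu\varepsilon},e^{(\mu\varepsilon)^2/2}\}. \tag{13}
$$

Put $I(\rho)=\sum_i\rho_i\log(4\rho_i)$. For $k=|x|\ge1$,

$$
\log B_s(x)\le\log\Lambda_{x/k}(x)=kI(x/k)\le\frac4k\sum_i(x_i-k/4)^2. \tag{14}
$$

**Lemma 1.** If $k=|x|\ge1$ and $Z_t(x)\ge qB_4(x)$ with $q>0$, then the posterior probability that $\|\rho-x/k\|_1>r$ is at most $q^{-1}(k+1)^3e^{-kr^2/2}$.

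*Proof.* By Pinsker's inequality, $\Lambda_\rho(x)\le\Lambda_{x/k}(x)e^{-kr^2/2}$ on this set. Since multinomial probabilities are at most 1,

$$
B_4(x)=\binom{k+3}{3}^{-1}\frac{4^k\prod_ix_i!}{k!}\ge(k+1)^{-3}\Lambda_{x/k}(x).
$$

Bayes's formula gives the result. $\square$

**Lemma 2.** For each $\sigma\in(0,1)$ there are $\zeta>0$ and $k_0$ with the following property. If $x_j\ge k_0$ and $\sum_{i\ne j}x_i\le\zeta x_j$, then for $s=2,3,4$

$$
|\log B_s(x)-x_j\log4|\le\sigma x_j,\qquad E_s(\rho_j\mid x)\ge1-\sigma,
$$

where $E_s(\cdot\mid x)$ is the posterior mean under the prior $\pi_s$.

*Proof.* By property (ii) of Section 2.2, there are $\xi>0$ and $c>0$ such that $\pi_s(\rho_j\ge1-\sigma/4,\ \min_i\rho_i\ge\xi)\ge c$. With $r=\sum_{i\ne j}x_i$,

$$
c(1-\sigma/4)^{x_j}\xi^r\le4^{-|x|}B_s(x)\le1 .
$$

This gives the first claim for small $\zeta$ and large $k_0$. It also bounds the posterior probability that $\rho_j<1-\sigma/2$ by $c^{-1}\xi^{-r}\{(1-\sigma/2)/(1-\sigma/4)\}^{x_j}$. For small $\zeta$ and large $k_0$ this is at most $\sigma/2$, which gives the second claim. $\square$

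### A.2. A whole scale

**Lemma 3.** Let $0<\tau\le\frac1{100}$ and $l<L$. Under either rule, $\hat t_l>\tau/4$ whenever the blocks of scale $l$ satisfy

$$
\sum_Q\min\{\tau B_2(X_Q)+\tau^3B_4(X_Q)/6,\ 1\}\ge40\cdot4^l\tau .
$$

*Proof.* Suppose that $\hat t_l\le\tau/4$. Replace $\hat t_j$ by $\max(\hat t_j,\tau)$ for all $j\le l$, keeping the laws of $G$. This preserves any ordering.

Put $V=\sum_{s\ge2}\gamma_s\tau^{s-1}B_s$, so that $V\ge\tau B_2+\tau^3B_4/6$. By expression (2), $Z_\tau\ge e^{-9\tau}(1+V)$. Also $Z_t\le1+V$ for $t\le\tau$, and $Z_t\le1+V/4$ for $t\le\tau/4$.

There are fewer than $\frac43\cdot4^l$ blocks at scales up to $l$, and $\log\{(1+V)/(1+V/4)\}\ge\min(V,1)/3$. The log-likelihood therefore increases by at least $(40/3-12)4^l\tau>0$, which is a contradiction. $\square$

For $f\in\mathcal F(\omega,R)$, let $\mathcal E_n$ be the event that $|X_{Q,i}-\mu_Qp_{Q,i}|\le Cd_l^{-1}\log n$ for all children of all blocks at the scales with $d_l\le1$. For large $C$, Bernstein's inequality and a union bound give $P(\mathcal E_n)\to1$ uniformly in $f$.

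For $s\ge2$, let $F_s$ be the distribution function of $I(\rho)$ under $\pi_s$. It is continuous, by property (i) of Section 2.2 and the strict convexity of $I$. By property (ii), $F_s(u)<1$ for $u<\log4$.

**Lemma 4.** Assume condition (4). There is a constant $D\ge1$ such that the following hold uniformly in $f\in\mathcal F(\omega,R)$.

(a) For $d\in(0,\frac13)$, with probability at least $1-Cd^{1/2}-o(1)$, we have $S_l\le-4^l/2$ at all scales with $D\delta_n\le d_l\le d$.

(b) If $d_l$ stays in a compact subset of $(0,\infty)$, then

$$
4^{-l}S_{l,s}=-4^{-l}\sum_Q\{1-F_s(l\log4/\mu_Q)\}+o_p(1).
$$

(c) For each fixed $d>0$, $\sum_{l:\,d_l>d}S_l^+=o_p(n/\log n)$.

*Proof.* At scale $l$ we have $|4p_{Q,i}-1|\le\varepsilon_l$, where $\varepsilon_l=R\,\omega(2^{-l})$.

For part (a), expressions (5) and (6) give

$$
\varepsilon_l\log n\le R\,\delta_n\log(1/\delta_n)\le R\,\frac{1+\log D}{D}\,d_l\log(1/d_l).
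$$

Hence, on $\mathcal E_n$, the vector $X_Q$ lies in $\mathcal A_Q=\{x:\max_i|x_i-\mu_Q/4|\le Cd_l^{-1}\log n\}$, with $C$ not depending on $D$. On $\mathcal A_Q$, the density of the true law of $X_Q$ with respect to its law under an even split is

$$
\Lambda_{p_Q}(x)\le\exp\Big\{\sum_i(x_i-\mu_Q/4)(4p_{Q,i}-1)\Big\}\le\exp(4C\varepsilon_ld_l^{-1}\log n)\le d_l^{-1/2},
$$

provided that $D$ is large.

Under an even split, equation (12) shows that the expectation of $B_s\mathbf 1_{\mathcal A_Q}$ is $\int P(Y\in\mathcal A_Q)\,\pi_s(\mathrm d\rho)$, where $Y_1$ is Poisson with mean $\mu_Q\rho_1$. The density of $\rho_1$ is bounded, so after this integration each value of $Y_1$ has probability at most $C/\mu_Q$. The expectation is thus at most $Cd_l^{-1}\log n/\mu_Q\le Cd_l$.

Under the true law it is therefore at most $Cd_l^{1/2}$. By Markov's inequality, $\sum_QB_s(X_Q)\mathbf 1_{\mathcal A_Q}(X_Q)>4^l/2$ has probability at most $Cd_l^{1/2}$. Summing this geometric series over the scales, and summing over $s$, proves part (a).

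For part (b), note that $\mu_Q\asymp\log n$ and that $\mu_Q\varepsilon_l\to0$ by condition (4). By equation (12), uniformly in $\mathcal A$,

$$
E(B_s;X_Q\in\mathcal A)=\int P(Y\in\mathcal A)\,\pi_s(\mathrm d\rho)+o(1),
$$

where $Y/\mu_Q\to\rho$ in probability. For $\pi_s$-almost every $\rho$, we have $\mu_Q^{-1}\log B_s(Y)\to I(\rho)$ in probability. The upper bound follows from expression (14), and the lower bound follows by restricting the integral that defines $B_s$ to a small neighbourhood of $\rho$. This holds along every sequence of blocks and images, and $F_s$ is continuous. Hence, uniformly in $u$, $Q$ and $f$,

$$
E(B_s;B_s\le e^{u\mu_Q})=F_s(u)+o(1).
$$

Put $K=4^l$, fix $\zeta>0$ and split the average $K^{-1}\sum_QB_s(X_Q)$ into three parts.

- Terms above $K^{1+\zeta}$ are absent with probability $1-O(K^{-\zeta})$.
- Terms in $(K^{1-\zeta},K^{1+\zeta}]$ make a contribution whose mean tends to 0 as $n\to\infty$ and then $\zeta\to0$.
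- The remaining terms make a contribution with variance $O(K^{-\zeta})$ and mean $K^{-1}\sum_QF_s\{(1-\zeta)\log K/\mu_Q\}+o(1)$.

Letting $\zeta\to0$ proves part (b).

For part (c), the scales with $d<d_l\le(30R)^{1/2}$ are bounded in number and have $4^l\asymp n/\log n$. By part (b), they contribute $o_p(n/\log n)$.

At finer scales $\mu_Q\le(\log n)/30$, and $\varepsilon_l=o(1/\log n)$ uniformly. Since $\pi_s$ has the even split as its mean, $B_s(x)=1$ when $|x|\le1$. Also $B_s(x)\le4^{|x|}$. Therefore

$$
\operatorname{var}\{B_s(X_Q)\}\le E(16^{|X_Q|};|X_Q|\ge2)\le128\mu_Q^2e^{15\mu_Q}\le128\mu_Q^2n^{1/2}.
$$

By expression (13), $EB_s(X_Q)-1\le(\mu_Q\varepsilon_l)^2$. With $\nu_l=n4^{-l}$, these bounds give

$$
E(S_{l,s}^+)\le Cn^{3/4}\nu_l^{1/2}+Cn\nu_l\varepsilon_l^2 .
$$

The $\nu_l$ decrease geometrically from a value of order $\log n$. The sum over these scales is therefore $o(n/\log n)$. $\square$

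**Lemma 5.** There are absolute positive constants $A$, $\theta$ and $d_*$ with the following property. Let $\frac12\le f\le2$, let $l<L$ satisfy $n^{-\theta}\le d_l\le d_*$, and put $\varepsilon=Ad_l\log(1/d_l)/\log n$. Suppose that every block of scale $l$ has

$$
p_Q=(1+v_Q,1+v_Q,1-v_Q,1-v_Q)/4,\qquad\varepsilon\le v_Q\le3\varepsilon .
$$

Then, under either rule, $\|\hat f-f_L\|_\infty\ge d_l/20$ with probability tending to 1, uniformly in $f$, $l$ and $L$.

*Proof.* Write $d=d_l$ and $\tau=n^{-\xi}$ with $\xi=10^{-6}$. We have $\frac12\log n\le\mu_Qd^2\le2\log n$. Let $c_1\le\frac1{100}$ be a small constant. Put $A=4/c_1$ and $\theta=\min\{\xi/10,c_1/(3A)\}$, so that $v_Q\le c_1d$.

We first show that the weak stripes force $\hat t_l>\tau/4$. Apply equation (12) with $\alpha=1$ and $\rho=(1+z,1+z,1-z,1-z)/4$, where $c_1d\le z\le2c_1d$. These splits have $\pi_2$-probability at least $cc_1d$, and the exponent is

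$$
\mu_Qv_Qz\ge2\log(1/d).
$$

The means of the $Y_i$ are within $c_1\mu_Qd$ of $\mu_Q/4$, and their standard deviations are $o(\mu_Qd)$. By expression (14), with probability at least $\frac12$,

$$
\log B_2(Y)\le Cc_1^2\mu_Qd^2\le\xi\log n,
$$

if $c_1$ is small enough. Consequently, for small $d_*$,

$$
E\min\{\tau B_2(X_Q),1\}\ge\tau E(B_2;B_2\le1/\tau)\ge cc_1\tau/d\ge80\tau .
$$

The blocks are independent and $4^l\tau\to\infty$. By Chebyshev's inequality and lemma 3, $\hat t_l>\tau/4$ with probability tending to 1. In that case $Z_{\hat t_l}\ge c\tau^3B_4$.

We next find a block whose chance fluctuation survives the smoothing. For each $Q$, consider the count vector

$$
x_1=x_2=\lfloor\mu_Q(4+d)/16\rfloor,\qquad x_3=x_4=\lfloor\mu_Q(4-d)/16\rfloor .
$$

Each co-ordinate is within $\mu_Qd/16+1$ of its mean. By Stirling's formula, a Poisson variable with mean $\lambda$ equals $j\ge1$ with probability at least $cj^{-1/2}\exp\{-(j-\lambda)^2/\lambda\}$. Hence $P(X_Q=x)\ge c\mu_Q^{-2}n^{-1/7}\ge n^{-1/3}$. As $4^l\ge n^{2/3}$, some block takes this value with probability tending to 1.

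For that block, $k=|x|$ satisfies $\frac14d^{-2}\log n\le k\le2n^{2\theta}\log n$, and $(x_1-x_3)/k\ge d/8-o(d)$. Lemma 1 with $r=d/100$ bounds the posterior probability that $\|\rho-x/k\|_1>r$ by

$$
Cn^{3\xi+6\theta-12.5\xi}\log^3n=o(d).
$$

It follows that $\hat\rho_{Q,1}-\hat\rho_{Q,3}\ge d/9$.

Suppose that $\|\hat f-f_L\|_\infty<d/20$, and take $d_*\le\frac1{10}$. The average of $\hat f$ over $Q$ is then at least $0.49$, so its averages over children 1 and 3 differ by more than $d/5$. The corresponding averages of $f$ differ by at most $4v_Q\le d/25$. This is incompatible with an error below $d/20$. $\square$

## References

Battey, H., McCullagh, P. and Xiang, D. (2024) Non-standard boundary behaviour in two-component mixture models. *Preprint* arXiv:2407.20162.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005) Limit theorems for sums of random exponentials. *Probab. Theor. Reltd Flds*, **132**, 579–612.

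Castillo, I. and Mismer, R. (2021) Spike and slab Pólya tree posterior densities: adaptive inference. *Ann. Inst. H. Poincaré Probab. Statist.*, **57**, 1521–1548.

Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015) On adaptive posterior concentration rates. *Ann. Statist.*, **43**, 2259–2295.

Johnstone, I. M. and Silverman, B. W. (2005a) Empirical Bayes selection of wavelet thresholds. *Ann. Statist.*, **33**, 1700–1752.

Johnstone, I. M. and Silverman, B. W. (2005b) EbayesThresh: R programs for empirical Bayes thresholding. *J. Statist. Softwr.*, **12**, no. 8.

Kolaczyk, E. D. (1999) Bayesian multiscale models for Poisson processes. *J. Am. Statist. Ass.*, **94**, 920–933.

Ma, Z., Foster, D. and Stine, R. (2014) Adaptive monotone shrinkage for regression. In *Proc. 30th Conf. Uncertainty in Artificial Intelligence*. AUAI Press.

Naulet, Z. (2022) Adaptive Bayesian density estimation in sup-norm. *Bernoulli*, **28**, 1284–1308.

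Nowak, R. D. and Kolaczyk, E. D. (2000) A statistical multiscale framework for Poisson inverse problems. *IEEE Trans. Inform. Theor.*, **46**, 1811–1825.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. New York: Springer.

White, J. T. and Ghosal, S. (2011) Bayesian smoothing of photon-limited images with applications in astronomy. *J. R. Statist. Soc.* B, **73**, 579–599.
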